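# A PARALLEL PROJECTION METHOD FOR BILEVEL SPLIT EQUILIBRIUM PROBLEMS UP TO THE SHARP WEAK MINTY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibali and Suleiman proved the strong convergence of a parallel extragradient method for a strongly monotone Lipschitz variational inequality over the solutions of a multiple-sets split pseudomonotone equilibrium problem. We replace pseudomonotonicity by a weak Minty condition at the solution. The bifunctions are convex and lower semicontinuous in the second variable, weakly upper semicontinuous in the first, and Lipschitz-type continuous with constants $L_1,L_2$. A new parallel method, which uses none of the constants of the problem, converges strongly if, for every $r>0$, the weak Minty modulus over residuals of norm greater than $r$ is less than $1/(2\sqrt{L_1L_2})$. If equality is allowed, then in $\ell^2$ no deterministic or randomized method with finitely many evaluations per iteration solves all such problems. For pseudomonotone bifunctions with $L_1\le L_2$, we also raise the step-size bound of the original method from $1/(2L_2)$ to the optimal value $1/(2\sqrt{L_1L_2})$.

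**Keywords.** Bilevel problems; Nonmonotone bifunctions; Parallel projections; Split equilibrium problems; Weak Minty condition.

## 1. INTRODUCTION

A *split inverse problem* [1] asks for a solution of one problem whose image under a linear operator solves another. The basic examples are the split convex feasibility problem [2] and its multiple-sets version [3]. A larger class arises when the components are *equilibrium problems* [4]. Given a nonempty, closed, and convex set $C$ and a bifunction $f:C\times C\to\mathbb R$, such a problem reads

$$\text{find } p\in C \text{ such that } f(p,w)\ge0\quad\forall w\in C. \tag{1.1}$$

Its solution set is denoted by $\mathrm{SOL}(f,C)$. Parallel methods for split systems of this kind appear in [5], and a bilevel version appears in [6].

Let $H,H_1,\dots,H_N$ be real Hilbert spaces and $A_i:H\to H_i$ bounded linear operators. Let $f_i$ be a bifunction on a nonempty, closed, and convex set $C_i\subset H_i$, and let $B:H\to H$ be strongly monotone. We consider the problem

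$$\begin{gathered}\text{find } x^*\in\Omega:=\{x\in H: A_ix\in \mathrm{SOL}(f_i,C_i),\ i=1,\dots,N\}\\ \text{such that } \langle Bx^*,x-x^*\rangle\ge0\quad\forall x\in\Omega.\end{gathered} \tag{1.2}$$

In the *bilevel multiple-sets split equilibrium problem* (BMSSEP) of Gibali and Suleiman [7], all $A_i$ are the identity, and there are further constraints $Ax\in Q_j$, $j=1,\dots,M$, with $A$ bounded and linear and $Q_j$ closed and convex. This is a special case of (1.2), because $Q_j=\mathrm{SOL}(0,Q_j)$. With $C=\bigcap_i C_i$, $Q=\bigcap_jQ_j$, and $\Phi(x)=\frac12\|(I-P_Q)Ax\|^2$, their method is

$$\begin{cases}
y_n^i=\operatorname{argmin}_{w\in C_i}\{f_i(x_n,w)+\frac1{2\rho_n^i}\|w-x_n\|^2\},\\
z_n^i=\operatorname{argmin}_{w\in C_i}\{f_i(y_n^i,w)+\frac1{2\rho_n^i}\|w-x_n\|^2\},\\
\bar z_n=\sum_i\delta_n^iz_n^i,\qquad u_n=P_C(\bar z_n-\gamma_n\nabla\Phi(\bar z_n)),\\
x_{n+1}=\beta_nx_n+(1-\beta_n)u_n-\alpha_n\mu Bu_n.
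\end{cases}\tag{1.3}$$

Here $\gamma_n=\sigma_n\Phi(\bar z_n)/\|\nabla\Phi(\bar z_n)\|^2$, and $\gamma_n=0$ if the denominator vanishes. Theorem 3.1 of [7] gives strong convergence for pseudomonotone, jointly weakly continuous bifunctions with Lipschitz-type constants $L_1,L_2$. The step sizes must stay below $\min\{1/(2L_1),1/(2L_2)\}$, a bound that goes back to [8].

Pseudomonotonicity enters through the *Minty inequality* $f_i(y,x^*)\le0$, $y\in C_i$. The equilibrium methods "without monotonicity" in [9, 10] also require a solution satisfying this inequality, and recent hierarchical methods such as [11] have a monotone lower level.

More is known for a single variational inequality with a $\Lambda$-Lipschitz operator $F$. Diakonikolas, Daskalakis, and Jordan [12] introduced the *weak Minty condition*, which in the unconstrained case reads $\langle Fy,x^*-y\rangle\le\kappa\|Fy\|^2$. The admissible range was enlarged to $\kappa\Lambda<1/2$ in [13], to $\kappa\Lambda<1-1/e$ in [14], and to $\kappa\Lambda<1$ by Alacaoglu, Kim, and Wright [15]; see also [16]. The last range is the widest known to us. The guarantees in [15, 16] concern the residual of one operator problem and do not select a solution at an upper level.

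Our aim is to determine how far pseudomonotonicity can be relaxed in (1.2). The answer is governed by the number

$$\Lambda:=2\sqrt{L_1L_2}.$$

We solve (1.2) whenever the weak Minty modulus $\kappa(r)$ defined in (3.1) satisfies $\kappa(r)\Lambda<1$ for all $r>0$. This allows $\kappa(0)\Lambda=1$, so the result goes beyond the range of [15, 16] even for one variational inequality in the plane. We then show that no method works under the condition $\kappa(r)\Lambda\le1$ alone.

Several ingredients are borrowed. Relaxed inexact resolvent steps for nonmonotone operators come from [17, 15]. Descent on a regularized gap function is due to Mastroeni [18]. The upper-level step is Yamada's hybrid steepest descent [19], and the coupling of two vanishing parameters follows iterative regularization [20]. The main new tool is Lemma 3.1, which computes a resolvent point for every parameter $\rho<1/\Lambda$ without any monotonicity. It does not follow by rebalancing $L_1$ and $L_2$, which is impossible for general bifunctions (Example 4.2).

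Section 2 collects definitions and two auxiliary lemmas. Section 3 contains the method, the convergence theorems, and the impossibility theorem. Examples are given in Section 4, and Section 5 summarizes the results.

## 2. PRELIMINARIES

Weak convergence is denoted by $\rightharpoonup$, the metric projection onto $C$ by $P_C$, and $\max\{t,0\}$ by $t_+$. A bifunction $f$ on a nonempty, closed, and convex subset $C$ of a real Hilbert space is called

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *Lipschitz-type continuous* with constants $L_1,L_2>0$ if

$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2\quad\forall x,y,z\in C. \tag{2.1}$$

If $F$ is $\Lambda$-Lipschitz, then $f(x,y)=\langle Fx,y-x\rangle$ satisfies (2.1), because $\Lambda ab\le L_1a^2+L_2b^2$.

The set of *residuals* of $f$ at $y\in C$ is

$$G_f(y):=\{v: f(y,w)\ge\langle v,w-y\rangle\ \ \forall w\in C\}.$$

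Thus $y\in\mathrm{SOL}(f,C)$ if and only if $0\in G_f(y)$. For $f(x,y)=\langle Fx,y-x\rangle$ we have $G_f=F+N_C$, where $N_C$ is the normal cone.

**Lemma 2.1** ([21]). *Let $a_n\ge0$ and $t_n\in(0,1)$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$. If $\sum t_n=\infty$ and $\limsup b_n\le0$, then $a_n\to0$.*

The next lemma is a form of the usual argument for hybrid steepest descent.

**Lemma 2.2.** *Let $B$ be $\beta$-strongly monotone and $L$-Lipschitz, and let $x^*$ solve (1.2). Let $\mu>0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\ge0$, and $\sup\beta_n<1$. Suppose that*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)u_n-\alpha_n\mu Bu_n,$$

*and put $V_n=\|x_n-x^*\|^2$. Assume that there are $E_n\ge0$ and $0\le\omega_n\to0$ such that*

(a) *$\|u_n-x^*\|^2\le V_n-E_n+\omega_n\alpha_n(1+V_n)$ for all large $n$;*

(b) *along every subsequence on which $E_n/\alpha_n$ is bounded and $x_n\rightharpoonup p$, one has $u_n-x_n\to0$ and $p\in\Omega$.*

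*Then $x_n\to x^*$ in norm.*

*Proof.* For $0<t\le\beta/L^2$, the mapping $I-tB$ is Lipschitz with constant $(1-2t\beta+t^2L^2)^{1/2}\le1-t\beta/2$. Put $\tau=\mu\beta/2$ and $\lambda_n=1-\beta_n-\tau\alpha_n$. For large $n$, we have $\lambda_n\ge\lambda$ for some $\lambda>0$, and the choice $t=\alpha_n\mu/(1-\beta_n)$ gives

$$\|x_{n+1}-x^*+\alpha_n\mu Bx^*\|\le\beta_n\|x_n-x^*\|+\lambda_n\|u_n-x^*\|. \tag{2.2}$$

Since $\beta_n+\lambda_n+\tau\alpha_n=1$, the convexity of the square and (a) yield, for large $n$ and some constant $K$,

$$V_{n+1}\le\beta_nV_n+\lambda_n\|u_n-x^*\|^2+\alpha_n\mu^2\|Bx^*\|^2/\tau\le(1-\tau\alpha_n/2)V_n+K\alpha_n.$$

Hence $\{x_n\}$ is bounded. From (2.2), (a), and the inequality $\|a\|^2\le\|a+b\|^2-2\langle a,b\rangle$, we also get $V_{n+1}\le(1-\tau\alpha_n)V_n+\alpha_nb_n$, where

$$b_n=-\lambda E_n/\alpha_n+\omega_n(1+V_n)+2\mu\langle Bx^*,x^*-x_{n+1}\rangle .$$

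Suppose that $b_n\ge b>0$ along a subsequence. Then $E_n/\alpha_n$ is bounded on it, and we may assume that $x_n\rightharpoonup p$ on it. By (b), $p\in\Omega$ and $x_{n+1}-x_n\to0$. Along this subsequence, $\limsup b_n\le2\mu\langle Bx^*,x^*-p\rangle\le0$, a contradiction. Lemma 2.1 completes the proof. □

## 3. MAIN RESULTS

**Assumption 3.1.**

- (A1) $B$ is $\beta$-strongly monotone and $L$-Lipschitz continuous on $H$.
- (A2) Each $f_i$ satisfies (2.1), and $f_i(\cdot,w)$ is sequentially weakly upper semicontinuous on $C_i$ for every $w\in C_i$.
- (A3) For every $y\in C_i$, the function $f_i(y,\cdot)$ is convex and lower semicontinuous, and $f_i(y,y)=0$.
- (A4) Problem (1.2) has a solution $x^*$. It is unique by (A1).
- (A5) $\kappa(r)<1/\Lambda$ for every $r>0$, where, for $r\ge0$ and with $\sup\emptyset=0$,

$$\kappa(r):=\sup\left\{\frac{\langle v,A_ix^*-y\rangle_+}{\|v\|^2}:\ 1\le i\le N,\ y\in C_i,\ v\in G_{f_i}(y),\ \|v\|>r\right\}. \tag{3.1}$$

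If the $f_i$ are pseudomonotone, then $\langle v,A_ix^*-y\rangle\le f_i(y,A_ix^*)\le0$ for all $v\in G_{f_i}(y)$. Hence the problems of [7] satisfy Assumption 3.1 with $\kappa\equiv0$.

**Remark 3.1.** We take any $\mu>0$ and parameter sequences such that

- (B1) $\delta_n^i\ge\delta>0$ and $\sum_{i=1}^N\delta_n^i=1$;
- (B2) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\ge0$, and $\sup\beta_n<1$;
- (B3) $k_n\ge2$ are integers with $\alpha_nk_n\to0$ and $\alpha_nk_n^2\to\infty$.

For example, $k_n=\lceil\alpha_n^{-2/3}\rceil$ satisfies (B3). None of these conditions involves the data of the problem.

Let $(f,C)$ be one of the pairs $(f_i,C_i)$. Given a centre $x$ and a number $\rho>0$, define

$$\begin{gathered}h(y,w)=2\rho f(y,w)+\|w-x\|^2-\|y-x\|^2,\\ Sy=\operatorname*{argmin}_{w\in C}h(y,w),\qquad g(y)=-h(y,Sy).\end{gathered} \tag{3.2}$$

Computing $Sy$ and $g(y)$ requires one strongly convex program of the kind used in (1.3).

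**Procedure $\mathcal R(f,C,x,k)$.** Try the values $\rho=j/k$ in the order $j=k^2,k^2-1,\dots,1$. For each of them, start from any $y\in C$ and repeat the following two instructions.

1. If $\rho g(y)\le k^{-2}$, accept $\rho$ and return $z=Sy$.
2. Otherwise, look for $\theta\in\{1/k,2/k,\dots,1\}$ with $g(y+\theta(Sy-y))\le(1-k^{-2})g(y)$. If there is one, replace $y$ by $y+\theta(Sy-y)$. If there is none, abandon $\rho$.

If all values are abandoned, return $z=x$. The procedure is finite, because $g$ decreases geometrically as long as $\rho$ is kept.

**Algorithm 3.1.**

**Initialization:** Choose $x_1\in H$.

**Step 1:** Compute $z_n^i=\mathcal R(f_i,C_i,A_ix_n,k_n)$ for $i=1,\dots,N$ in parallel.

**Step 2:** Set $u_n=x_n-k_n^{-1}\sum_{i=1}^N\delta_n^iA_i^*(A_ix_n-z_n^i)$.

**Step 3:** Set $x_{n+1}=\beta_nx_n+(1-\beta_n)u_n-\alpha_n\mu Bu_n$, and return to Step 1 with $n+1$ in place of $n$.

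The next three lemmas use only (A2) and (A3).

**Lemma 3.1.** *Let $q:=\rho\Lambda<1$ and $\theta_0:=\min\{1,\sqrt{L_2/L_1}\}$. For all $y,w\in C$, the following statements hold.*

(a) *If $L_1\le L_2$, then $h(Sy,w)\ge(1-q)\|w-Sy\|^2-q\|y-Sy\|^2$.*

(b) *$g(y+\theta_0(Sy-y))\le(1-\theta_0(1-q))\,g(y)$.*

(c) *There is $\bar y\in C$ with $(x-\bar y)/\rho\in G_f(\bar y)$ and $\|y-\bar y\|\le2\sqrt{g(y)}/(1-q)$.*

*Proof.* The function $h(y,\cdot)-\|\cdot\|^2$ is convex, and $h(y,y)=0$. Therefore

$$h(y,w)\ge h(y,Sy)+\|w-Sy\|^2, \tag{3.3}$$

$$h(y,y+t(w-y))\le t\,h(y,w)-t(1-t)\|w-y\|^2,\quad t\in[0,1]. \tag{3.4}$$

Put $D=\|y-Sy\|$. Taking $w=y$ in (3.3) gives $D^2\le g(y)$. By (2.1), for all $y'\in C$,

$$h(y,w)\le h(y,y')+h(y',w)+2\rho L_1\|y-y'\|^2+2\rho L_2\|y'-w\|^2. \tag{3.5}$$

(a) Let $t=\sqrt{L_1/L_2}\le1$, so that $2\rho L_1=qt$ and $2\rho L_2=q/t$. Put $y'=Sy$, $b=\|w-y'\|$, and $w_t=y'+t(w-y')$. Applying (3.4) at $y'$, then (3.5), and then (3.3), we obtain

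$$\begin{aligned}
t\,h(y',w)-t(1-t)b^2&\ge h(y',w_t)\\
&\ge h(y,w_t)-h(y,y')-qtD^2-qtb^2\\
&\ge t^2b^2-qtD^2-qtb^2.
\end{aligned}$$

Division by $t$ gives (a).

(b) If $L_1\le L_2$, then $\theta_0=1$, and (a) gives $g(Sy)\le qD^2\le qg(y)$.

Now let $L_1>L_2$ and write $\theta=\theta_0$, so that $2\rho L_1=q/\theta$ and $2\rho L_2=q\theta$. Put $y'=y+\theta(Sy-y)$ and $c=\|w-Sy\|$. By the convexity of the square,

$$\theta\|w-y'\|^2\le\theta\big((1-\theta)D+c\big)^2\le\theta(1-\theta)D^2+c^2.$$

Combining this with (3.3)–(3.5) and $q<1$, we find

$$\begin{aligned}
-h(y',w)&\le-h(y,w)+h(y,y')+q\theta D^2+q\theta\|w-y'\|^2\\
&\le\big(g(y)-c^2\big)-\big(\theta g(y)+\theta(1-\theta)D^2\big)+q\theta D^2+\theta(1-\theta)D^2+c^2\\
&=(1-\theta)g(y)+q\theta D^2.
\end{aligned}$$

It remains to take $w=Sy'$ and use $D^2\le g(y)$.

(c) Define $y_0=y$ and $y_{j+1}=y_j+\theta_0(Sy_j-y_j)$. By (b), $g(y_j)\to0$ and

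$$\sum_{j\ge0}\|y_{j+1}-y_j\|\le\theta_0\sum_{j\ge0}\sqrt{g(y_j)}\le\frac{\theta_0\sqrt{g(y)}}{1-\sqrt{1-\theta_0(1-q)}}\le\frac{2\sqrt{g(y)}}{1-q}.$$

So $y_j$ converges to a point $\bar y\in C$ within the stated distance of $y$. By (A2), $h(\bar y,w)\ge\limsup_jh(y_j,w)\ge0$ for all $w\in C$. Replacing $w$ by $\bar y+t(w-\bar y)$ and using (A3), we get

$$0\le2\rho t f(\bar y,w)+2t\langle\bar y-x,w-\bar y\rangle+t^2\|w-\bar y\|^2.$$

Dividing by $t$ and letting $t\downarrow0$ shows that $(x-\bar y)/\rho\in G_f(\bar y)$. □

**Lemma 3.2.** *There are $K$ and $k_0$, depending only on $L_1$ and $L_2$, such that for $k\ge k_0$ the procedure $\mathcal R(f,C,x,k)$ accepts a value $\rho\ge1/\Lambda-K/k$.*

*Proof.* Let $\theta=\lceil k\theta_0\rceil/k$. If $\theta_0<1$, enlarge $L_2$ to $\theta^2L_1$; otherwise leave $L_2$ unchanged. Inequality (2.1) remains valid. For the new constants, the numbers $\theta_0$ and $\Lambda$ become $\theta$ and

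$$\Lambda'=\Lambda\theta/\theta_0\le\Lambda\big(1+1/(k\theta_0)\big).$$

If $\rho\le(1-1/k)/\Lambda'$, then $\theta(1-\rho\Lambda')\ge k^{-2}$. By Lemma 3.1(b), such a value of $\rho$ is never abandoned. For large $k$, the grid contains one within $1/k$ of $(1-1/k)/\Lambda'$. The assertion follows because the values are tried in decreasing order. □

The accepted value may exceed $1/\Lambda$, and (A5) concerns exact residuals only. The following statement, in the spirit of the Brøndsted–Rockafellar theorem [22], deals with both points.

**Lemma 3.3.** *Fix $\rho_0\in(0,1/\Lambda)$. There is $K$, depending only on $\rho_0$ and $\Lambda$, with the following property. If $\rho\ge\rho_0$, $\varepsilon>0$, $y\in C$, $\rho g(y)\le\varepsilon^2$, and $z=Sy$, then there are $\bar y\in C$ and $v\in G_f(\bar y)$ such that*

$$\|\rho v-(x-z)\|\le K\varepsilon,\qquad\|x-\bar y-\rho v\|\le K\varepsilon .$$

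*Proof.* Put $v_0=(x-z)/\rho$. Expanding the squares in (3.3) gives

$$2\rho\big(f(y,w)-\langle v_0,w-y\rangle\big)\ge-g(y)+\|y-z\|^2\ge-\varepsilon^2/\rho\quad\forall w\in C.$$

Let $h_0$ and $g_0$ be the functions (3.2) for the parameter $\rho_0$ and the centre $y+\rho_0v_0$. Then

$$h_0(y,w)=2\rho_0\big(f(y,w)-\langle v_0,w-y\rangle\big)+\|w-y\|^2,$$

so $g_0(y)\le\rho_0\varepsilon^2/\rho^2$. With $K_0=2/(1-\rho_0\Lambda)$, Lemma 3.1(c) provides $\bar y\in C$ such that

$$v:=v_0+(y-\bar y)/\rho_0\in G_f(\bar y),\qquad\|y-\bar y\|\le K_0\sqrt{\rho_0}\,\varepsilon/\rho .$$

Hence $\|\rho v-(x-z)\|\le K_0\varepsilon/\sqrt{\rho_0}$. Moreover,

$$\|z-\bar y\|\le\sqrt{g(y)}+\|y-\bar y\|\le(1+K_0)\varepsilon/\sqrt{\rho_0}.$$

The second estimate now follows from the triangle inequality. □

We can now prove the main convergence theorem.

**Theorem 3.1.** *Under (A1)–(A5) and (B1)–(B3), the sequence generated by Algorithm 3.1 converges in norm to the solution $x^*$ of (1.2).*

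*Proof.* Put $\varepsilon_n=1/k_n$ and $V_n=\|x_n-x^*\|^2$. By (B3), $\varepsilon_n^2=o(\alpha_n)$ and $\alpha_n=o(\varepsilon_n)$. Below, $n$ is large, and $K$ denotes constants independent of $n$.

By Lemma 3.2, the accepted values satisfy $\rho_n^i\ge1/\Lambda-K\varepsilon_n\ge\rho_0:=1/(2\Lambda)$. Lemma 3.3 gives $\bar y_n^i\in C_i$ and $v_n^i\in G_{f_i}(\bar y_n^i)$ such that $d_n^i:=\rho_n^iv_n^i$ satisfies

$$\|d_n^i-(A_ix_n-z_n^i)\|\le K\varepsilon_n,\qquad\|A_ix_n-\bar y_n^i-d_n^i\|\le K\varepsilon_n. \tag{3.6}$$

Let $\chi_n^i=\langle v_n^i,A_ix^*-\bar y_n^i\rangle_+/\|v_n^i\|^2$, with $\chi_n^i=0$ if $v_n^i=0$. The decomposition

$$A_i(x_n-x^*)=d_n^i+(\bar y_n^i-A_ix^*)+(A_ix_n-\bar y_n^i-d_n^i)$$

yields

$$\langle d_n^i,A_i(x_n-x^*)\rangle\ge\Big(1-\frac{\chi_n^i}{\rho_n^i}\Big)\|d_n^i\|^2-K\varepsilon_n\|d_n^i\|. \tag{3.7}$$

By (A5), $\chi_n^i<1/\Lambda$, and therefore

$$m_n^i:=\Big(1-\frac{\chi_n^i}{\max\{\rho_n^i,1/\Lambda\}}\Big)\|d_n^i\|^2\ge0 .$$

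For $r>0$, put $c(r)=\min\{\frac12,\,1-\Lambda\kappa(r\Lambda/2)\}$, which is positive by (A5). We claim that

$$\|d_n^i\|>r\ \Longrightarrow\ m_n^i\ge c(r)\|d_n^i\|^2. \tag{3.8}$$

Indeed, if $\rho_n^i\ge2/\Lambda$, then $\chi_n^i/\rho_n^i\le1/2$. Otherwise $\|v_n^i\|>r\Lambda/2$, so that $\chi_n^i\le\kappa(r\Lambda/2)$.

Since $\max\{\rho_n^i,1/\Lambda\}-\rho_n^i\le K\varepsilon_n$, inequality (3.7) implies

$$\langle d_n^i,A_i(x_n-x^*)\rangle\ge m_n^i-K\varepsilon_n(1+\|d_n^i\|^2). \tag{3.9}$$

If $\|d_n^i\|>1$, then (3.8) and (3.9) give $(c(1)-2K\varepsilon_n)\|d_n^i\|\le\|A_i\|\sqrt{V_n}$. Thus in every case

$$\|d_n^i\|^2\le K(1+V_n),\qquad\|u_n-x_n\|^2\le K\varepsilon_n^2(1+V_n), \tag{3.10}$$

where the second bound uses (3.6) and Step 2. From (3.6), (3.9), and (3.10), we obtain

$$\begin{aligned}
\|u_n-x^*\|^2&=V_n-2\varepsilon_n\sum_i\delta_n^i\langle A_ix_n-z_n^i,A_i(x_n-x^*)\rangle+\|u_n-x_n\|^2\\
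&\le V_n-2\varepsilon_n\sum_i\delta_n^im_n^i+K\varepsilon_n^2(1+V_n).
\end{aligned}$$

This is condition (a) of Lemma 2.2, with $E_n=2\varepsilon_n\sum_i\delta_n^im_n^i$.

To verify condition (b), consider a subsequence on which $E_n/\alpha_n$ is bounded and $x_n\rightharpoonup p$. All limits below are taken along it. By (3.10), $u_n-x_n\to0$. By (B1), $m_n^i\le K\alpha_n/\varepsilon_n\to0$, and (3.8) shows that $d_n^i\to0$. Hence $v_n^i\to0$, and (3.6) gives $\bar y_n^i\rightharpoonup A_ip$. In particular, $A_ip\in C_i$. For every $w\in C_i$, (A2) yields

$$f_i(A_ip,w)\ge\limsup f_i(\bar y_n^i,w)\ge\lim\langle v_n^i,w-\bar y_n^i\rangle=0 .$$

Thus $p\in\Omega$, and Lemma 2.2 applies. □

The searches in $\mathcal R$ may be long. They are unnecessary when the constants are known and $\kappa(0)<1/\Lambda$.

**Theorem 3.2.** *Assume (A1)–(A4), (B1), and (B2). Let $\rho$, $\eta>0$, and $\varepsilon_n\in(0,1)$ satisfy*

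$$\kappa(0)<\rho<1/\Lambda,\qquad\eta\max_i\|A_i\|^2<2\big(1-\kappa(0)/\rho\big),\qquad\varepsilon_n=o(\alpha_n).$$

*Modify Algorithm 3.1 as follows. In Step 1, use (3.2) with this $\rho$ and the centre $A_ix_n$. Starting from a point of $C_i$ independent of $n$, repeat $y\leftarrow y+\theta_0(Sy-y)$ until $\rho g(y)\le\varepsilon_n^2$, and set $z_n^i=Sy$. In Step 2, replace $k_n^{-1}$ by $\eta$.*

*Then $x_n\to x^*$ in norm, and iteration $n$ requires $O(1+\log(1/\varepsilon_n))$ strongly convex programs for each $i$.*

*Proof.* Lemma 3.3 with $\rho_0=\rho$ again gives (3.6) and (3.7), now with $\chi_n^i\le\kappa(0)<\rho$. Inequality (3.7) implies $\|d_n^i\|^2\le K(1+V_n)$. Expanding the square as before, we find

$$\|u_n-x^*\|^2\le V_n-\eta\Big(2\big(1-\kappa(0)/\rho\big)-\eta\max_i\|A_i\|^2\Big)\sum_i\delta_n^i\|d_n^i\|^2+K\varepsilon_n(1+V_n).$$

Let $E_n$ be the subtracted term. If $E_n/\alpha_n$ is bounded along a subsequence, then $d_n^i\to0$ and $u_n-x_n\to0$ along it. Its weak limit points belong to $\Omega$ by the last part of the preceding proof. Lemma 2.2 gives $x_n\to x^*$.

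At the fixed starting point $y$, the function $f_i(y,\cdot)$ has a continuous affine minorant. Since the centres $A_ix_n$ are bounded, the initial values $g(y)$ are bounded in $n$. The count of programs follows from Lemma 3.1(b). □

Lemma 3.1 also improves the step-size condition of the unchanged method (1.3). Its iterates may leave $C_i$, so in the next theorem $f_i$ is defined on $H\times C_i$. Accordingly, (2.1) and the convexity and lower semicontinuity of $f_i(x,\cdot)$ are required for all $x\in H$.

**Theorem 3.3.** *Consider the BMSSEP under (A1)–(A4), with $f_i(y,x^*)\le0$ for all $y\in C_i$ and all $i$. Assume (B1), (B2), and $0<\sigma_n\le\bar\sigma<4$. Assume also that $\gamma_n\ge\gamma>0$ whenever $\nabla\Phi(\bar z_n)\ne0$, which holds if $\inf\sigma_n>0$. If*

$$0<\underline\rho\le\rho_n^i\le\bar\rho<\frac1{2\sqrt{L_1\max\{L_1,L_2\}}},$$

*then the sequence generated by (1.3) converges in norm to $x^*$. For $L_1\le L_2$, the bound equals $1/\Lambda$, and the conclusion can fail for $\rho_n^i\equiv1/\Lambda$.*

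*Proof.* After replacing $L_2$ by $\max\{L_1,L_2\}$, we may assume that $L_1\le L_2$ and $\bar q:=\bar\rho\Lambda<1$. Use (3.2) with the centre $x_n$, so that $y_n^i=Sx_n$ and $z_n^i=Sy_n^i$. The proof of Lemma 3.1(a) applies (3.4) only at $Sy$, so it is valid for $y=x_n$. Together with (3.3), it gives

$$h(y_n^i,w)\ge(1-\bar q)\|z_n^i-y_n^i\|^2-\bar q\|x_n-y_n^i\|^2+\|w-z_n^i\|^2\quad\forall w\in C_i.$$

With $R_n^i=\|x_n-y_n^i\|^2+\|y_n^i-z_n^i\|^2$, this reads

$$\|z_n^i-w\|^2\le\|x_n-w\|^2-(1-\bar q)R_n^i+2\rho_n^if_i(y_n^i,w). \tag{3.11}$$

Since $Ax^*\in Q$, we have $\langle\nabla\Phi(\bar z_n),\bar z_n-x^*\rangle\ge2\Phi(\bar z_n)$. In particular, $\Phi(\bar z_n)=0$ whenever $\nabla\Phi(\bar z_n)=0$. Put $w_n=\bar z_n-\gamma_n\nabla\Phi(\bar z_n)$. Then $\|w_n-\bar z_n\|^2=\sigma_n\gamma_n\Phi(\bar z_n)$, and the firm nonexpansiveness of $P_C$ gives

$$\|u_n-x^*\|^2\le\|\bar z_n-x^*\|^2-(4-\sigma_n)\gamma_n\Phi(\bar z_n)-\|u_n-w_n\|^2.$$

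Using (3.11) with $w=x^*$ and the convexity of the squared norm, we obtain $\|u_n-x^*\|^2\le\|x_n-x^*\|^2-E_n$, where

$$E_n=(1-\bar q)\sum_i\delta_n^iR_n^i+(4-\bar\sigma)\gamma_n\Phi(\bar z_n)+\|u_n-w_n\|^2 .$$

Suppose that $E_n\to0$ and $x_n\rightharpoonup p$ along a subsequence. Then the distances from $x_n$ to $y_n^i$, $z_n^i$, $\bar z_n$, and $u_n$ tend to zero along it, and so does $\Phi(\bar z_n)$. The weak lower semicontinuity of $\Phi$ gives $Ap\in Q$. By (3.11), $\liminf f_i(y_n^i,w)\ge0$ for every $w\in C_i$, so (A2) gives $p\in\mathrm{SOL}(f_i,C_i)$. Lemma 2.2 proves the convergence.

For the last assertion, let all spaces and sets be $\mathbb R$, and take $N=M=1$, $A=I$, $f_1(x,y)=\Lambda x(y-x)$, and $Bx=x-1$. Then $x^*=0$. With $\rho_n^1=1/\Lambda$, we get $y_n^1=0$ and $u_n=z_n^1=x_n$. Hence $x_{n+1}-1=(1-\alpha_n\mu)(x_n-1)$, and $x_n\to1$. □

We finally show that the threshold in (A5) cannot be improved by changing the algorithm. Consider (1.2) with

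$$N=1,\qquad H=H_1=C_1=\ell^2,\qquad A_1=B=I,\qquad f_1(x,y)=\langle Fx,y-x\rangle. \tag{3.12}$$

An *evaluation method* knows $L_1$, $L_2$, and all data except $F$. It produces each $x_n$ after finitely many evaluations of $F$ at adaptively chosen points. It may use a random seed, in which case its queries and outputs are assumed measurable. One evaluation reveals the whole function $f_1(y,\cdot)$, so all the methods above are of this kind. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$.

**Theorem 3.4.** *Let $L_1,L_2>0$. For every evaluation method there is a problem (3.12) such that*

(a) *(A1)–(A4) hold, $f_1$ is jointly sequentially weakly continuous, and $\kappa(0)\le1/\Lambda$;*

(b) *$\langle x_n-x^*,e_1\rangle$ does not tend to zero in probability.*

*Proof.* We first construct a family of problems. Write $y_j=\langle y,e_j\rangle$. Let $J=(j_1,j_2,\dots)$ be an empty, finite, or infinite increasing sequence of integers greater than $1$. For $k\ge1$, put

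$$\varphi_k(y)=\begin{cases}\min\{2^{-k-1},\,|y_{j_k}-2^{-k}|\},&\text{if }j_k\text{ is defined},\\2^{-k-1},&\text{otherwise}.\end{cases}$$

The two formulas agree when $|y_{j_k}|\le2^{-k-1}$. Define

$$d_J(y)=\min\Big\{\sup_{j\ge1}\frac{|\langle y-2e_1,e_j\rangle|}{j},\ \max\Big\{|y_1-1|,\ \sup_{k\ge1}\varphi_k(y)\Big\}\Big\},$$

$$F_Jy=-\Lambda\big(y_0^2+d_J(y)^2\big)^{1/2}e_0 .$$

The function $d_J$ is $1$-Lipschitz and does not depend on $y_0$. Hence $F_J$ is $\Lambda$-Lipschitz, and (2.1) holds. On bounded sets, $d_J$ is a uniform limit of continuous functions of finitely many coordinates. Thus $F_J$ maps weakly convergent sequences to norm convergent ones, and $f_1$ is jointly sequentially weakly continuous.

Here $G_{f_1}(y)=\{F_Jy\}$, and $\Omega$ is the zero set of $F_J$. Every $p\in\Omega$ has $p_0=0$, so

$$\langle F_Jy,p-y\rangle=\|F_Jy\|\,y_0\le\|F_Jy\|^2/\Lambda\quad\forall y\in\ell^2.$$

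If $J$ is finite, then $\Omega=\{2e_1\}$ and $x^*=2e_1$. If $J$ is infinite, then $\Omega=\{2e_1\}\cup Z$, where

$$Z=\{y:\ y_0=0,\ y_1=1,\ y_{j_k}=2^{-k}\ \forall k\ge1\}.$$

In this case, $x^*=e_1+\sum_k2^{-k}e_{j_k}$ solves (1.2). Indeed, $\langle x^*,y-x^*\rangle=0$ on $Z$, and $\langle x^*,2e_1-x^*\rangle=2/3$. Thus (a) holds for every $J$.

Suppose now that a method satisfies $\langle x_n-x^*,e_1\rangle\to0$ in probability for every $J$. We use the same seed in all runs and construct $J_m=(j_1,\dots,j_m)$ inductively, starting from the empty sequence $J_0$ and from $n_{-1}=0$.

Given $J_m$, choose $n_m>n_{m-1}$ such that, in the run on $F_{J_m}$,

$$\mathbb P\big(\langle x_{n_m},e_1\rangle>3/2\big)\ge3/4 .$$

Let $Y_m$ be the finite random set of points queried in this run before $x_{n_m}$ is produced. Then $\max_{y\in Y_m}|y_j|\to0$ almost surely as $j\to\infty$. We can therefore choose $j_{m+1}\ge2$, larger than the previous indices, such that the event

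$$\mathcal E_m=\{|y_{j_{m+1}}|\le2^{-m-2}\ \ \forall y\in Y_m\}$$

has probability at least $1-2^{-m-3}$. Let $J$ be the resulting infinite sequence. The event $\mathcal E=\bigcap_{m\ge0}\mathcal E_m$ has probability at least $3/4$.

On $\mathcal E$, the operators $F_{J_m}$ and $F_{J_{m+1}}$ agree on $Y_m$. The corresponding runs therefore coincide up to $x_{n_m}$, and $Y_m\subset Y_{m+1}$. It follows that $|y_{j_k}|\le2^{-k-1}$ for all $y\in Y_m$ and all $k>m$. Hence $F_J=F_{J_m}$ on $Y_m$, and the run on $F_J$ produces the same point $x_{n_m}$.

Consequently, in the run on $F_J$, we have $\mathbb P(\langle x_{n_m},e_1\rangle>3/2)\ge1/2$ for every $m$. This is a contradiction, because $\langle x^*,e_1\rangle=1$ for infinite $J$. □

## 4. ILLUSTRATION

The first example is covered by Theorem 3.1 but lies outside the range $\kappa\Lambda<1$ of [15, 16].

**Example 4.1.** Identify $\mathbb R^2$ with $\mathbb C$, and take $N=1$, $C_1=\mathbb R^2$, and $A_1=B=I$. For $r>0$, put

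$$\psi(r)=\Big(1+\tfrac18\big(\ln(1/r)\big)_+\Big)^{-1},\qquad\zeta(r)=-\tfrac14\psi(r)^2+\mathrm i\,\psi(r).$$

Let $f_1(x,y)=\langle Fx,y-x\rangle$, where $Fy=-e^{\zeta(|y|)}y$ and $F0=0$. The only solution is $x^*=0$.

The function $\psi$ is nondecreasing, takes values in $(0,1]$, and satisfies $r\psi'\le\psi^2/8$ for $r\ne1$. Hence, for $r=|y|\notin\{0,1\}$,

$$\|DF(y)\|\le e^{-\psi^2/4}(1+r|\zeta'|)\le e^{-\psi^2/4}(1+\psi^2/4)\le1 .$$

So $F$ is $1$-Lipschitz, and we may take $L_1=L_2=1/2$ and $\Lambda=1$. This Lipschitz constant is optimal, since $Fy=-y+o(|y|)$ at the origin. The inequality $\cos\psi\le e^{-\psi^2/2}$ gives, for $y\ne0$,

$$0<\frac{\langle Fy,-y\rangle}{|Fy|^2}=e^{\psi(|y|)^2/4}\cos\psi(|y|)\le e^{-\psi(|y|)^2/4}.$$

As $|Fy|\le|y|$, we obtain $\kappa(r)\le e^{-\psi(r)^2/4}<1$ for $r>0$. Thus Algorithm 3.1 converges to $0$ from every starting point. On the other hand, the displayed ratio tends to $1$ as $y\to0$, so $\kappa(0)\Lambda=1$. The Minty inequality fails at every $y\ne0$.

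For (1.3) with a trivial split constraint, the solution is repelling. Indeed, suppose that (B2) holds, $0<\underline\rho\le\rho_n\le\bar\rho$, and $x_n\to0$. Then

$$x_{n+1}=\big(1+(1-\beta_n)(\rho_n+\rho_n^2)\big)x_n+o(|x_n|),$$

which is possible only if $x_n=0$ for all large $n$.

For $f(x,y)=\langle Fx,y-x\rangle$ with a $\Lambda$-Lipschitz operator $F$, one can always take $L_1=L_2=\Lambda/2$. The second example shows that general bifunctions admit no such rebalancing.

**Example 4.2.** Let $C=[0,2]$, $\phi(t)=t^2/(1+t^2)$, $\xi(t)=|t|-\phi(t)$, and

$$f(x,y)=y^2-x^2+2(y-x)+\xi(y-x),\qquad x\in\mathbb R,\ y\in C.$$

Since $\phi''\le2$, the function $f(x,\cdot)$ is convex. The function $\xi$ is even and nondecreasing on $[0,\infty)$, and $0\le\xi(t)\le|t|$. On $C\times C$, the value $f(x,y)$ has the sign of $y-x$, so $f$ is pseudomonotone.

With $a=y-x$ and $b=z-y$, we have

$$f(x,z)-f(x,y)-f(y,z)=\xi(a+b)-\xi(a)-\xi(b).$$

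If $ab\le0$, this is nonpositive. If $ab>0$, it equals $\phi(a)+\phi(b)-\phi(a+b)\le\phi(b)\le b^2$. So (2.1) holds with $L_2=1$ and every $L_1>0$, and Theorem 3.3 admits every constant step size $\rho>0$.

However, the triple $(0,1,2)$ shows that every admissible pair satisfies $L_1+L_2\ge1/5$. The condition of [7, 8] therefore forces $\rho<5$, however the constants are chosen.

## 5. CONCLUSION

The results improve [7, Theorem 3.1] in the following respects.

(i) Pseudomonotonicity, for which $\kappa\equiv0$, is replaced by the condition $\kappa(r)<1/(2\sqrt{L_1L_2})$ for all $r>0$, imposed only at $x^*$. This covers problems without a Minty solution and some problems whose weak Minty constant is critical.

(ii) Algorithm 3.1 uses no Lipschitz constant, monotonicity modulus, or operator norm. It allows equilibrium constraints in the image spaces and does not project onto intersections. Its inner searches can be expensive. When the constants are known and $\kappa(0)\Lambda<1$, Theorem 3.2 replaces them by a number of programs that is logarithmic in the inner tolerance.

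(iii) For every pair $L_1,L_2$, the threshold is optimal among all evaluation methods, including randomized ones. The counterexample uses an unbounded set in an infinite-dimensional space. We make no impossibility claim for bounded sets or in finite dimensions.

(iv) For pseudomonotone bifunctions with $L_1\le L_2$, the optimal step-size bound of the original method (1.3) is $1/(2\sqrt{L_1L_2})$. For $L_1>L_2$, we reach this bound with the damped inner iteration of Theorem 3.2. The optimal bound for (1.3) itself is not determined in that case.
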